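\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bt}{\widetilde B}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\slips}{sl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\per}{per}

\title{What complex eigenvalues measure:\\ a two-sided law for highly cyclic structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eigenvalues of a random-walk matrix that lie near a root of unity are used as evidence of cyclic communities in a directed graph. We determine what these eigenvalues measure. To each point $\omega$ of the unit circle we attach a cyclic defect, the least cost at which a recurrent walk can keep time with $\omega$. For every digraph, after an inverse-polynomial random damping of its edges, the distance from $\omega$ to the spectrum equals this defect up to a factor $O(\log^2 n)$ and an inverse-polynomial error. This holds with high probability for all $\omega$ at once, with no assumption on expansion, degrees or the stationary distribution. We also prove a Cheeger inequality of every order: there are $m$ eigenvalues near $e^{2\pi\iota/k}$ if and only if there are $m$ highly $k$-cyclic regions. The damping and one logarithm are necessary, and the Cheeger constants of Hermitian methods cannot replace the defect.
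\end{abstract}

\section{Introduction}

Spectral methods are among the standard tools for finding communities in networks. For undirected graphs their use rests on Cheeger's inequality and its higher-order versions \cite{LOT}, which say that eigenvalues near $1$ occur exactly when there are nearly isolated sets of vertices. Directed networks have a further kind of community, in which edges lead from one class of vertices to the next around a cycle.

Klymko and Sanders \cite{KS} proposed to find such communities from the eigenpairs of the random-walk matrix $B=D^{-1}A$ near roots of unity. For a noisy cyclic region they gave a first-order eigenvalue estimate, which grows with the size of the region and has an unquantified remainder. They asked for bounds that apply to large regions, and they suspected that the outer eigenvalues carry information about cyclic structure in general. Later work treats slightly perturbed block cycles \cite{VCD} and random block models \cite{CS}. It is also known that a complex eigenvalue forces a cycle on which the eigenvector winds \cite{KOI}.

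The two-sided results that we know of for cyclic structure replace $B$ by a Hermitian matrix. They include Trevisan's inequality for bipartiteness \cite{Tr}, its extension to magnetic Laplacians \cite{LLPP}, and the recent work of Vadhan and Zhang on nearly periodic components \cite{VZ}. The eigenvalues of $B$ itself are harder to control. Even at the point $1$, Mehta and Schulman \cite{MS} showed that comparing the eigenvalue gap with expansion can lose a factor $\sqrt n$, and the theory of nonreversible chains often uses singular values instead \cite{Ch}.

In this work we give a two-sided theory for the eigenvalues themselves. We define the \emph{cyclic defect} $h(\omega)$ of a digraph at a point $\omega$ of the unit circle. Let $\Bt$ be obtained by multiplying each nonzero entry of $B$ by an independent uniform factor in $[1-\eta,1]$. Our main result, Theorem~\ref{thm:main}, states that with probability at least $1-\eta/n$, for all $\omega$,
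\[
\frac{h(\omega)}{120}\;\le\;\dist\big(\omega,\sigma(\Bt)\big)\;\le\;C\,(h(\omega)+\eta)\,\log n\,\log\frac n\eta .
\]
Both bounds are linear in $h$. The theorem also compares the $m$th nearest eigenvalue to a root of unity with the best partition into $m$ cyclic regions. One consequence is a worst-case guarantee for the angular clustering proposed in \cite{KS}.

The upper bounds are the difficult part. Random perturbations are known to produce well-conditioned eigenvectors when they may fill in zero entries \cite{BGKS,SSZ}. Such perturbations create new cycles, however, and so they can change the quantity that we want to measure. Ours keep the digraph, and the resolvent may remain exponentially large. We show that products of resolvent entries \emph{around closed chains} stay bounded, and we build suitable closed chains from a cyclic region. The proofs borrow the fractional moment method \cite{AM}, Rump's estimate of the componentwise distance to singularity \cite{Ru}, the maximum principle that Tang and Zworski used to pass from quasimodes to resonances \cite{TZ}, and the rounding scheme of \cite{LOT}. Smoothed componentwise conditioning of determinants and linear systems was studied in \cite{CC}.

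Section~\ref{sec:def} introduces the two defects, and Section~\ref{sec:mot} shows why simpler statements fail. Section~\ref{sec:lower} extracts cyclic structure from eigenpairs. Section~\ref{sec:upper} proves the converse and the main theorem. Section~\ref{sec:log} shows that a logarithm is needed, and Section~\ref{sec:conc} lists what remains open.

\section{Definitions and Notation}\label{sec:def}

Let $G=(V,E)$ be a digraph on $n\ge2$ vertices, with loops allowed. Let $B=(b_{ij})$ be a nonnegative matrix with row sums at most $1$ and with $b_{ij}>0$ exactly when $(i,j)\in E$. The main case is $B=D^{-1}A$, where $A$ is the adjacency matrix and $D$ holds the out-degrees. We write $\iota^2=-1$ and $\theta_{1,k}=e^{2\pi\iota/k}$. For $|\omega|=1$, let $\delta_m(\omega;B)\le2$ be the distance from $\omega$ to the $m$th nearest eigenvalue of $B$, counted with algebraic multiplicity.

For a walk $w=(v_0,\dots,v_t)$ and a matrix $M$, put $|w|=t$ and $M(w)=\prod_{j<t}M_{v_jv_{j+1}}$. Absolute values and inequalities of matrices are entrywise. The letter $C$ denotes absolute constants, which may change from line to line.

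A \emph{flow} is a probability distribution $\nu$ on $E$ such that $\sum_j\nu_{ij}=\sum_j\nu_{ji}=:\nu_i$ for all $i$. It defines a stationary Markov chain $X_0,X_1,\dots$ with transition matrix $Q_{ij}=\nu_{ij}/\nu_i$. Its \emph{entropy cost} is
\[
H(\nu)=\sum_{i,j}\nu_{ij}\log\frac{Q_{ij}}{b_{ij}}\;\ge0 .
\]
This is the Donsker--Varadhan rate \cite[\S3.1]{DZ}: a suitably started random walk imitates $\nu$ for $t$ steps with probability about $e^{-tH(\nu)}$. A flow may be supported on a very small part of the graph.

\begin{definition}[Cyclic defect]
Fix $|\omega|=1$, a tolerance $\alpha\in[0,\pi/6]$, and phases $x_v$ with $|x_v|=1$. A walk $(v_0,\dots,v_t)$ is \emph{coherent} if the points $\omega^{-j}x_{v_j}$ all lie in a closed arc of length $\alpha$. The number of \emph{slips} $\slips(w)$ is the least number of edges that must be cut to split $w$ into coherent walks. Put
\[
\slips_\alpha(\nu,x)=\sup_{t\ge1}\frac{\EE\,\slips(X_0,\dots,X_t)}{t},\qquad
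h(\omega)=\min\Big\{1,\ \inf_{\nu,x}\big[H(\nu)+\slips_{\pi/6}(\nu,x)\big]\Big\}.
\]
\end{definition}

One may picture a walker whose clock turns by $\omega$ at each step, while each vertex displays a fixed time. The walker pays for steering and for resetting the clock. Subwalks of coherent walks are coherent, so $\slips(w)$ is attained by always cutting as late as possible.

\begin{definition}[Partition defect]
Take a partition $V=S_1\cup\dots\cup S_m$ and labels $c:V\to\mathbb Z/k$. An edge $(i,j)$ is \emph{forward} if $i,j$ lie in the same part and $c(j)=c(i)+1$. All other edges are \emph{bad}. Put
\[
\phi_{k,m}=\min\big\{1,\ \inf\,[H(\nu)+\nu(\text{bad edges})]\big\},
\]
where the infimum is over all partitions, labels, and flows with $\nu(S_a):=\sum_{i\in S_a}\nu_i\ge1/(3m)$ for every $a$.
\end{definition}

The phases $x_v=\theta_{1,k}^{c(v)}$ show that $h(\theta_{1,k})\le\phi_{k,1}$. Suppose that $G$ has $m$ disjoint labelled regions, and that every vertex in them sends weight at least $1-\varepsilon$ to the next class of its own region. Restricting the walk to those edges gives $\phi_{k,m}\le-\log(1-\varepsilon)$, whatever the rest of $G$ looks like. This covers the noisy cyclic regions of \cite{KS}.

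\begin{definition}[Damping]
For $0<\eta\le1/2$, the \emph{damped matrix} $\Bt$ has entries $\chi_{ij}b_{ij}$, where the $\chi_{ij}$ are independent and uniform on $[1-\eta,1]$.
\end{definition}

Passing from $B$ to $\Bt$ increases the entropy cost of every flow by a number in $[0,2\eta]$.

\section{Two Motivating Examples}\label{sec:mot}

In this section $\omega=\theta_{1,3}$. The first example shows that the exact spectrum can miss very strong cyclic structure.

\begin{example}[A cycle with no eigenvalue]\label{ex:streak}
Consider the winning streak chain \cite{LP} on $\{0,\dots,n-1\}$. It moves from $i$ to $0$ with probability $\varepsilon=(\log n)/(n-1)$, and to $\min(i+1,n-1)$ otherwise. Its stationary flow has no entropy cost and gives the last vertex mass $(1-\varepsilon)^{n-1}\le1/n$. The labels $c(i)=i\bmod3$ therefore give $h(\omega)\le\phi_{3,1}\le\varepsilon+1/n$.

The state after $n-1$ steps does not depend on the start, so $B^{n-1}$ has rank one. Thus $\sigma(B)=\{0,1\}$ and $\delta_1(\omega;B)=1$.
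\end{example}

The second example shows that damping does not make the eigenvalues agree with the Hermitian theory.

\begin{example}[A path mistaken for a cycle]\label{ex:path}
Take a directed cycle on $n=2\ell$ vertices, add loops at $\ell$ consecutive vertices, and let $B=D^{-1}A$. The other half is a directed path. It can be labelled perfectly modulo $3$, and only two edges join it to the rest. So Cheeger constants of the kind used in \cite{LLPP,VZ} are $O(1/n)$.

Every eigenvalue of $\Bt$, however, satisfies $\prod_{i}|\lambda(2\lambda-\chi_{ii})|\le1$, where the product is over the loops. If $|\lambda-\omega|\le1/5$, each factor is at least $2|\lambda|\im\lambda>1$. Hence $\delta_1(\omega;\Bt)>1/5$ for every damping. A walk cannot use the path repeatedly without also passing the loops, and flows record this fact.
\end{example}

\section{From eigenpairs to cyclic structure}\label{sec:lower}

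The results of this section hold for every $B$, with no damping and no dependence on $n$.

\subsection{Spectral coordinates from one eigenpair}

\begin{theorem}\label{thm:one}
Let $By=\lambda y$ with $y\neq0$, and let $\delta=|\lambda-\omega|$. Then $h(\omega)\le120\,\delta$. If $\omega=\theta_{1,k}$, then labelling the points $y_v$ by $k$ equal sectors, suitably rotated, shows that $\phi_{k,1}\le2\delta+k\sqrt\delta$.
\end{theorem}

\begin{proof}
We may assume $\delta\le1/2$. On the support of $y$ put
\[
x_i=\frac{y_i}{|y_i|},\qquad Q_{ij}=\frac{b_{ij}|y_j|}{(B|y|)_i},\qquad \rho_i=\frac{|\lambda||y_i|}{(B|y|)_i}\in(0,1].
\]
Let $\nu$ be a stationary flow of $Q$. Since $\sum\nu_{ij}\log|y_j|=\sum\nu_i\log|y_i|$, we have
\[
H(\nu)+\sum_i\nu_i\log(1/\rho_i)=\log(1/|\lambda|)\le2\delta .
\]
Thus $H(\nu)\le2\delta$ and $\sum\nu_i(1-\rho_i)\le2\delta$. Also $(Qx)_i=\rho_ix_i\lambda/|\lambda|$. So $Y_t=\omega^{-t}x_{X_t}$ satisfies
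\begin{equation}\label{eq:drift}
\big|\EE[Y_{t+1}\mid X_0,\dots,X_t]-Y_t\big|\le1-\rho_{X_t}+2\delta,
\end{equation}
and the right side has mean at most $4\delta$.

Let $Z_t$ be the value of $Y$ at the start of the current piece of the walk. Start a new piece at time $t+1$ if the angle between $Y_{t+1}$ and $Z_t$ exceeds $\pi/12$. All pieces are then coherent. The quantity $\Psi_t=1-\re(Y_t\overline{Z_t})\ge0$ has $\Psi_0=0$, and \eqref{eq:drift} gives
\[
\EE\Psi_{t+1}\le\EE\Psi_t+4\delta-(1-\cos\tfrac\pi{12})\,\PP(\text{a new piece starts at }t+1).
\]
Summing over $t$ gives $\slips_{\pi/6}(\nu,x)\le4\delta/(1-\cos\frac{\pi}{12})\le118\,\delta$.

For the second claim, rotate the sectors uniformly at random. An edge $(i,j)$ is bad with probability at most $\frac k4|x_j-\omega x_i|$. By \eqref{eq:drift}, $\sum\nu_{ij}|x_j-\omega x_i|^2=2-2\,\EE\re(Y_1\overline{Y_0})\le8\delta$. The Cauchy--Schwarz inequality finishes the proof.
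\end{proof}

\subsection{Several eigenvalues}

Different eigenvectors lead to unrelated flows. We obtain a common flow by a diagonal rescaling of their invariant subspace.

\begin{theorem}\label{thm:many}
For $1\le m\le n$ we have $\phi_{k,m}\le C(k+m^{3/2})\sqrt{\delta_m(\theta_{1,k};B)}$.
\end{theorem}

\begin{proof}
Write $\omega=\theta_{1,k}$ and $\delta=\delta_m(\omega;B)$. We may assume $m\ge2$ and $m\delta\le1/100$. By Schur's theorem, $B/\omega$ has an $m$-dimensional invariant subspace $\mathcal X$ on which its trace $T$ satisfies $\re T\ge m(1-\delta)$.

For $a\in\mathbb R^n$, let the columns of $Y$ be an orthonormal basis of $\operatorname{diag}(e^{-a})\mathcal X$. Write row $i$ of $Y$ as $\sqrt{p_i}\,\xi_i$ with $\|\xi_i\|=1$. The numbers $p_i\in[0,1]$ depend continuously on $a$ and have sum $m$. With $f_{ij}=\sqrt{p_ip_j}\,b_{ij}e^{a_j-a_i}$, orthonormality and invariance give
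\begin{equation}\label{eq:iso}
\sum_ip_i|\langle\xi_i,g\rangle|^2=\|g\|^2\quad(g\in\mathbb C^m),\qquad
\sum_{i,j}f_{ij}\langle\xi_j,\omega\xi_i\rangle=T .
\end{equation}

Let $z_i=\sum_j(f_{ij}-f_{ji})$. Apply Brouwer's theorem on $[-R,R]^n$ to the map $a\mapsto a+z$, truncated coordinatewise. At a fixed point, $z_i>0$ only if $a_i=R$, and $z_i<0$ only if $a_i=-R$. Hence
\begin{equation}\label{eq:ent}
\sum_{i,j}f_{ij}\log\frac{f_{ij}}{\sqrt{p_ip_j}\,b_{ij}}=-\sum_ia_iz_i\le0 .
\end{equation}
If $z\ne0$, the sorted values $a_i$ have a gap of length at least $2R/n$. The sum of the positive $z_i$ is the net flow downward across this gap, so it is at most $ne^{-2R/n}$.

Each term in \eqref{eq:ent} is at least $f_{ij}\log f_{ij}$, so $f$ is bounded independently of $R$. Let $R\to\infty$ and pass to a limit of $f$, $p$ and $\xi$. The limit $f$ is a circulation and satisfies \eqref{eq:iso}. By lower semicontinuity, the left side of \eqref{eq:ent} is still nonpositive.

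Put $f_i=\sum_jf_{ij}$. Since $f$ is a circulation, it follows that
\[
0\le\mathcal H:=\sum_{i,j}f_{ij}\log\frac{f_{ij}}{f_ib_{ij}}
\le\sum_if_i\log\frac{p_i}{f_i}\le\sum_i(p_i-f_i)-\sum_i(\sqrt{p_i}-\sqrt{f_i})^2 .
\]
Together with \eqref{eq:iso}, this gives
\[
\mathcal H+\sum_i(\sqrt{p_i}-\sqrt{f_i})^2+\frac12\sum_{i,j}f_{ij}\|\xi_j-\omega\xi_i\|^2\le m-\re T\le m\delta .
\]
The total mass of $f$ therefore lies in $[m/2,m]$. The normalized flow $\nu$ has $H(\nu)\le2\delta$ and $\sum\nu_{ij}d_{ij}^2\le4\delta$, where $d_{ij}=\|\xi_j-\omega\xi_i\|$. Moreover, $p(S)\ge1/2$ implies $\nu(S)\ge(2^{-1/2}-0.1)^2/m\ge1/(3m)$.

We now round as in \cite{LOT}. On unit vectors, $\varrho(\xi,g)=(1-|\langle\xi,g\rangle|^2)^{1/2}$ is a pseudometric with $\varrho(\xi_i,\xi_j)\le d_{ij}$. A ball of radius $r\le1$ has uniform measure $r^{2m-2}$. Take $r=(2m+1)^{-1/2}$, draw independent uniform unit vectors $g_1,g_2,\dots$, and put $i$ in the cell of the first one within distance $r$ of $\xi_i$. Then $i$ and $j$ are separated with probability at most $2(1-(1-d_{ij}/r)_+^{2m-2})\le4md_{ij}/r$.

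In the cell of $g$, let $x_i$ be the phase of $\langle\xi_i,g\rangle$. Within a cell we have $|x_j-\omega x_i|\le3d_{ij}$. Labelling by randomly rotated sectors gives expected bad mass at most $C(m^{3/2}+k)\sqrt\delta$.

By \eqref{eq:iso}, each cell has $p$-mass at most $1+1/(2m)$. Merge pairs of cells of mass less than $1/2$ until at most one such cell is left. Since $(m-1)(1+\frac1{2m})+\frac12<m$, at least $m$ cells now have mass at least $1/2$. Merge any surplus cells into these $m$. Merging creates no bad edges.
\end{proof}

\section{From cyclic structure to eigenvalues}\label{sec:upper}

Throughout this section we put
\[
M=B/\omega,\qquad R(\lambda)=(\lambda I-M)^{-1},\qquad L=\log(n/\eta),\qquad\Lambda=(n/\eta)^{16}.
\]

\subsection{The effect of damping}

Call $B$ \emph{stable} if $\lambda I-B-W$ is invertible whenever $\frac12\le|\lambda|\le2$, $\dist(\lambda,\sigma(B))\ge\eta$, and $W$ is a complex matrix with $|W|\le(\eta/n)^{15}(B+I)$.

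\begin{lemma}\label{lem:stable}
The matrix $\Bt$ is stable with probability at least $1-\eta/n$.
\end{lemma}

\begin{proof}
The polynomial $p(\lambda,\chi)=\det(\lambda I-\Bt)$ is affine in each variable $\chi_e$, $e\in E$. For $J\subseteq E$, let $p_J$ be its mixed derivative in the variables of $J$. It does not depend on those variables. We have $\EE|\chi_e-z|^{-1/2}\le(8/\eta)^{1/2}$ for every complex $z$. Integrating out the variables of $J$ one at a time gives
\[
\EE|p_J/p|^{1/2}\le(8/\eta)^{|J|/2}\qquad(\lambda\ne0).
\]
Let $\varepsilon=(\eta/n)^{14}$ and $Y(\lambda)=\sum_{J\ne\emptyset}|\varepsilon^{|J|}p_J/p|^{1/2}$. Then
\[
\EE Y(\lambda)\le(1+\sqrt{8\varepsilon/\eta})^{n^2}-1\le2n^2\sqrt{8\varepsilon/\eta}.
\]
So $Y_*=(\pi\eta^2)^{-1}\int_{|\lambda|\le3}Y$ has mean at most $51n^2\eta^{-5/2}\sqrt\varepsilon\le\eta/n$.

Suppose $Y_*<1$, which has probability at least $1-\eta/n$. The function $Y$ is subharmonic off the spectrum, so $Y(\lambda)\le Y_*<1$ at every $\lambda$ in the definition of stability. Taylor's formula then shows that $p(\lambda,\chi+z)\ne0$ for all complex $z$ with $\|z\|_\infty\le\varepsilon$.

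An admissible $W$ is the sum of a diagonal matrix $W_0$ with $|W_0|\le\frac\varepsilon4I$ and a matrix bounded by $\frac\varepsilon4\Bt$. Multiplying $\lambda I-\Bt-W$ on the left by $(I-W_0/\lambda)^{-1}$ gives a matrix with determinant $p(\lambda,\chi+z)$ for such a $z$.
\end{proof}

A \emph{hop} from $u$ to $v$ is a function $A(\lambda)=c\,R_{u'v}(\lambda)$, where either $u'=u$ and $c=1$, or $(u,u')\in E$ and $c=M_{uu'}$. A \emph{chain} is a sequence of hops, each starting where the previous one ends. The next lemma is a form of Rump's estimate \cite{Ru}.

\begin{lemma}\label{lem:potential}
Let $B$ be stable, $\frac12\le|\lambda|\le2$ and $\dist(\lambda,\sigma(M))\ge\eta$. There are real numbers $\kappa_v$, depending on $\lambda$, such that $|A(\lambda)|\le\Lambda e^{\kappa_u-\kappa_v}$ for every hop $A$ from $u$ to $v$.
\end{lemma}

\begin{proof}
Consider a closed chain through distinct vertices $u_1,\dots,u_\ell$, with hops $c_iR_{u_i'u_{i+1}}(\lambda)$ whose moduli have geometric mean $\gamma>0$. Put $K_{ij}=c_iR_{u_i'u_j}(\lambda)$, and choose $t_i>0$ with $|K_{i,i+1}|t_{i+1}=\gamma t_i$. Let $y_i$ have modulus $t_i$ and independent uniform phases. Conditioning on all entries except $y_{i+1}$ gives
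\[
\PP\big(|(Ky)_i|<\gamma t_i/\ell\big)\le\pi^{-1}\arcsin(1/\ell)\le1/(2\ell).
\]
So for some $y$, all the numbers $z_i=y_i/(Ky)_i$ satisfy $|z_i|\le n/\gamma$.

The matrix $I-\operatorname{diag}(z)K$ is singular. Hence so is $\lambda I-M-W$, where $W$ has entry $z_ic_i$ in position $(u_i,u_i')$. Stability forces $n/\gamma>(\eta/n)^{15}$, so $\gamma\le\Lambda$.

It follows that $\sum\log(|A(\lambda)|/\Lambda)\le0$ on every closed chain. Let $\kappa_u$ be the maximum of this sum over all chains starting at $u$, including the empty one.
\end{proof}

\subsection{Following a flow by hops}

Fix $s\in[\eta,1]$ and put $\lambda_0=1+s$. For $|\lambda|\ge\lambda_0$, every hop has $|A(\lambda)|\le1/s\le\sqrt\Lambda$. Give the hop $A$ the length $\log_\Lambda(\Lambda/|A(\lambda_0)|)\ge1/2$, and let $d(u,v)\in[0,\infty]$ be the length of a shortest chain from $u$ to $v$. Let $\tau$ be a random time, independent of $X$, with $\PP(\tau=j)=s\lambda_0^{-j-1}$ for $j\ge0$. Its mean is $1/s$.

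A resolvent entry can vanish by cancellation, even if a coherent walk joins its two indices. The next lemma shows that a few hops get past all such cancellations. Its exponential tail matters, because a closed chain must also follow the rare parts of the flow.

\begin{lemma}\label{lem:close}
For every flow $\nu$, all phases $x$ and every $\alpha\in[0,\pi/6]$,
\[
\EE\,d(X_0,X_\tau)\le C\Big(1+\frac{H(\nu)+\slips_\alpha(\nu,x)}{s}\Big).
\]
\end{lemma}

\begin{proof}
Fix $u$. Give a walk $w$ the amplitude $M(w)\lambda_0^{-|w|-1}$. Let $g_v$ be the total amplitude of the coherent walks from $u$ to $v$. Let $e_{vv'}$ be the total over those among them that cease to be coherent when $v'$ is appended. Let $g_v^+$ and $e^+_{vv'}$ be the corresponding sums of moduli. Then
\begin{equation}\label{eq:green}
\lambda_0g_{v'}=\mathbf 1_{v'=u}+\sum_v(g_v-e_{vv'})M_{vv'},
\end{equation}
and the same identity holds for $g^+$, $e^+$ and $B$. Summing the latter over $v'$ shows that
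\[
p_v=sg_v^++\sum_{v'}e^+_{vv'}b_{vv'}
\]
has total mass at most $1$. Note also that $e^+_{vv'}\le p_v/s$.

The amplitudes in $g_v$ lie in a convex cone of angle $\pi/3$. Project them onto the direction of $g_v-e_{vv'}$, or onto any direction of the cone if this number is zero. This gives
\begin{equation}\label{eq:cone}
|g_v|\ge\tfrac12g_v^+,\qquad|g_v|\ge|g_v-e_{vv'}|+\tfrac12e^+_{vv'} .
\end{equation}

\emph{Step 1: the tail of $p$.} Let $P_j=p\{v:d(u,v)>3j\}$. We claim that $P_j\le(3/4)^j$ for all $j\ge-1$. This is clear for $j=-1,0$. Assume it up to some $j\ge0$, and put
\[
S=\{v:d(u,v)\le3j\},\qquad T=\{v:d(u,v)>3j+3\}.
\]
Define $y=g-\varepsilon$, where
\[
\varepsilon_z=R_{uz}(\lambda_0)-\sum_{v\in S}\sum_{v'}e_{vv'}M_{vv'}R_{v'z}(\lambda_0).
\]
If $z\in T$ and $d(u,v)\le3i$, every hop from $v$ to $z$ has modulus at most $\Lambda^{-2-3(j-i)}$ at $\lambda_0$. By the induction hypothesis,
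\begin{equation}\label{eq:err}
\sum_{z\in T}|\varepsilon_z|\le n\Lambda^{-2-3j}+\frac{n^2}{s}\sum_{i=0}^jP_{i-1}\Lambda^{-2-3(j-i)}
\le\frac{4n^2}{s\Lambda^2}\Big(\frac34\Big)^j\le\frac1{24}\Big(\frac34\Big)^j .
\end{equation}

By \eqref{eq:green} we have $\lambda_0y_{v'}=\sum_v(y_v-\mathbf 1_{v\notin S}\,e_{vv'})M_{vv'}$. Take moduli, sum over $v'$, and use the bound on the row sums of $B$:
\[
0\le\sum_v\Big[-s|y_v|+\sum_{v'}b_{vv'}\big(|y_v-\mathbf 1_{v\notin S}\,e_{vv'}|-|y_v|\big)\Big].
\]
The bracket is at most $0$ on $S$, and at most $p_v$ everywhere. On $T$ it is at most $-\frac12p_v+3|\varepsilon_v|$, by \eqref{eq:cone}. With \eqref{eq:err} we obtain
\[
0\le(P_j-P_{j+1})-\tfrac12P_{j+1}+\tfrac18(3/4)^j .
\]
Hence $P_{j+1}\le(3/4)^{j+1}$, which proves the claim. In particular $\sum_vp_ve^{d(u,v)/20}\le C$.

\emph{Step 2: crossing a slip.} The first-return decomposition gives $R_{v'v'}(\lambda_0)=1/(\lambda_0-z)$ with $|z|\le1$. So the hop $M_{vv'}R_{v'v'}$ shows that $d(v,v')\le2+\log_\Lambda(1/b_{vv'})$ on every edge. Therefore $b_{vv'}e^{d(v,v')/20}\le2(b_{vv'}+1/\Lambda)$, and
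\[
\sum_{v'}e^+_{vv'}b_{vv'}e^{d(v,v')/20}\le4p_v .
\]
By Step 1, there is an absolute constant $C_0\ge1$ such that, for every starting vertex $u$,
\[
\sum_vsg_v^+e^{d(u,v)/20}\le C_0,\qquad\sum_{v,v'}e^+_{vv'}b_{vv'}e^{d(u,v')/20}\le C_0 .
\]

\emph{Step 3: whole walks.} Cut a walk $w$ as late as possible each time. It then consists of $\slips(w)$ pieces counted by the second sum, followed by one piece counted by the first. The triangle inequality for $d$ gives
\[
\sum_{w\text{ from }u}s\lambda_0^{-|w|-1}B(w)\,(2C_0)^{-\slips(w)}e^{d(u,\,\text{end of }w)/20}\le2C_0 .
\]
For $w=(X_0,\dots,X_\tau)$ it follows that
\[
\EE\Big[\frac{B(w)}{Q(w)}(2C_0)^{-\slips(w)}e^{d(X_0,X_\tau)/20}\Big]\le2C_0 .
\]
Now apply Jensen's inequality, using $\EE\log(Q(w)/B(w))=H(\nu)/s$ and $\EE\slips(w)\le\slips_\alpha(\nu,x)/s$.
\end{proof}

\subsection{Two lemmas on analytic functions}

The first lemma is a version of the maximum principle used in \cite{TZ}.

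\begin{lemma}\label{lem:pl}
Let $K\ge2$ and let $p\ge0$ be an integer. Let $f$ be analytic with $|f|\le e^K$ on $|\zeta|\le2K$. Suppose that $|f(\zeta)|\le(1+|\zeta|)^p$ when $\re\zeta=-2$ and $|\im\zeta|\le K$. Then $|f|\le e^{12}25^p$ on $|\zeta|\le2$.
\end{lemma}

\begin{proof}
Consider $f(\zeta)(\zeta+3)^{-p}\exp(\zeta^2/K-2\zeta)$ on the rectangle $[-2,K]\times[-K,K]$. The real part of the exponent is at most $6$ on the left side and at most $6-K$ on the other three sides. So the function is bounded by $e^65^p$ on the boundary, and hence inside. On $|\zeta|\le2$ we have $|\zeta+3|\le5$, and the exponent has real part at least $-6$.
\end{proof}

When $f$ has few zeros, the lemma can be applied to its logarithm. A doubly exponential bound is then enough.

\begin{lemma}\label{lem:cont}
Let $K\ge3$ and $N\ge1$. Let $f$ be analytic on $|\zeta|\le20K$, with at most $N$ zeros and with $\log|f|\le Ne^K$ there. Suppose that $|f|\le1$ where $\re\zeta\le0$, and that $\log|f(\zeta_0)|\ge-N$ for some $\zeta_0$ with $|\zeta_0+4|\le1$. Then $\log|f|\le CN$ on $|\zeta|\le2$.
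\end{lemma}

\begin{proof}
Write $f=Pe^g$, where $P(\zeta)=\prod_j(\zeta-z_j)/\max(1,|z_j|)$ and the $z_j$ are the zeros. We have $\log|P(\zeta)|\le N\log(1+|\zeta|)$. The mean of $\log|P|$ over the unit circle about $\zeta$ is
\[
\sum_j\log\frac{\max(1,|\zeta-z_j|)}{\max(1,|z_j|)}\ge-N\log(1+|\zeta|).
\]
By the mean value property, for $|\zeta|\le19K$,
\[
\re g(\zeta)\le CNe^K,\qquad\text{and}\qquad\re g(\zeta)\le N\log(1+|\zeta|)\ \text{ if }\re\zeta\le-1 .
\]
Also $|\re g(\zeta_0)|\le3N$. The Borel--Carath\'eodory inequality gives $|g-g(\zeta_0)|\le CNe^K$ on $|\zeta|\le2K$.

Next take $\zeta_1$ with $\re\zeta_1=-2$ and $|\im\zeta_1|\le K$, and put $T=|\zeta_1|+5\le4K$. The function
\[
\psi=N+N\log(1+4T)-g+\iota\im g(\zeta_0)
\]
has positive real part on $\Omega=\{\re\zeta<-1,\ |\zeta|<4T\}$. So $|\psi'|\le2|\psi|/\dist(\zeta,\partial\Omega)$. Integrate this along the path that runs horizontally from $\zeta_0$ to $\re\zeta=-T$, then vertically, then horizontally to $\zeta_1$. We get $|\psi(\zeta_1)|\le e^2T^4|\psi(\zeta_0)|$, and therefore
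\[
|g(\zeta_1)-g(\zeta_0)|\le CN(1+|\zeta_1|)^5 .
\]
Lemma~\ref{lem:pl} with $p=5$ now gives $|g-g(\zeta_0)|\le CN$ on $|\zeta|\le2$, and the claim follows.
\end{proof}

\subsection{Locating the eigenvalues}

\begin{theorem}\label{thm:core}
Let $B$ be stable, $|\omega|=1$ and $0\le\alpha\le\pi/(6m)$. Let $\nu$ be a flow, let $x$ be phases, and let $S_1,\dots,S_m$ partition $V$ with $\nu(S_a)\ge1/(3m)$. Suppose that $\varepsilon\ge\eta$ and
\[
H(\nu)+\slips_\alpha(\nu,x)+\nu(\text{edges between different parts})\le\varepsilon .
\]
Then $\delta_m(\omega;B)\le Cm^6\varepsilon L\log n$.
\end{theorem}

\begin{proof}
With large absolute constants $C_1,C_2,C_3$, put
\[
s=C_1m\varepsilon,\quad t=100ms,\quad r_1=C_2m^2t,\quad r_2=C_3m^2Lr_1,\quad K=3+\log n,\quad\Delta=20Kr_2 .
\]
We may assume $\Delta\le1/10$, since $\delta_m\le2$. Suppose, for a contradiction, that $M$ has at most $m-1$ eigenvalues $\mu_j$ in the disc $|\lambda-1|\le5\Delta$.

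Put $\beta(\lambda)=\prod_j(\lambda-\mu_j)$. Then $|\beta|\le1$ on this disc, and $|\beta(\lambda_0)|\ge s^{m-1}$. By Jacobi's identity, a minor of $R(\lambda)$ is, up to sign, a minor of $\lambda I-M$ divided by $\det(\lambda I-M)$. So $\beta$ times any minor of $R$ is analytic on the disc. We will find an $m\times m$ minor that decays too fast to have only $m-1$ poles.

\emph{Step 1: sampling minors.} Independently for each $a$, draw $u_a$ from $\nu$ conditioned on $S_a$. Run the chain $Q$ from $u_a$ for an independent copy of the time $\tau$, and call the endpoint $v_a$. Put $\mathbf u=(u_a)$ and $\mathbf v=(v_a)$, and let $q$ be the conditional probability of $\mathbf v$ given $\mathbf u$. For $y>0$ define
\[
\mathcal D(\lambda)=s^m\det\big(R_{u_av_b}(\lambda)\big)_{a,b},\qquad
\mathcal G(y)=\frac{s^m}{q}\per\Big(\big((1+y)I-B\big)^{-1}_{u_av_b}\Big)_{a,b}.
\]
Call $(\mathbf u,\mathbf v)$ \emph{good} if
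\begin{enumerate}
\item[(i)] $v_a\in S_a$ for all $a$;
\item[(ii)] $q\ge n^{-m}/20$;
\item[(iii)] $|\mathcal D(\lambda_0)|\ge q/2$;
\item[(iv)] $(y/s)^{m-1}\mathcal G(y)\le1/10$ for all $y\ge t$.
\end{enumerate}
We show that this has probability at least $1/2$.

Let $\mathbf Q$ be the law of the $m$ walks, and let $\mathbf B$ be the subprobability obtained by using $B$ in place of $Q$. Call a tuple of walks \emph{clean} if each is coherent and ends in its own part. The laws of the $u_a$ have sum at most $3m\nu$. So $\mathbf Q(\text{not clean})\le3m\varepsilon/s$, and the relative entropy of $\mathbf Q$ with respect to $\mathbf B$ is at most $3m\varepsilon/s$. For large $C_1$, Pinsker's inequality gives
\[
\mathbf Q(\text{not clean})\le10^{-3},\qquad\|\mathbf Q-\mathbf B\|_1\le10^{-3}.
\]
Thus (i) fails with probability at most $10^{-3}$. Condition (ii) fails with probability at most $1/20$, since $\mathbf v$ takes at most $n^m$ values.

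Given (i), expand $\mathcal D(\lambda_0)\prod_ax_{v_a}\overline{x_{u_a}}$ as a sum over tuples of walks from $\mathbf u$ to a rearrangement of $\mathbf v$. Each tuple contributes its $\mathbf B$-mass given $\mathbf u$, times a phase. For a clean tuple this phase has argument at most $m\alpha\le\pi/6$ in absolute value, so its real part exceeds $0.8$. Distinct $\mathbf v$ satisfying (i) use disjoint sets of tuples. Hence
\[
\EE\big[\mathbf 1_{\rm(i)}\big(0.8-|\mathcal D(\lambda_0)|/q\big)_+\big]
\le\mathbf Q(\text{not clean})+\|\mathbf Q-\mathbf B\|_1+\mathbf B(\text{not clean})\le0.004 .
\]
So (i) holds and (iii) fails with probability at most $1/50$.

The row sums of $((1+y)I-B)^{-1}$ are at most $1/y$. The same disjointness therefore gives $\EE[\mathbf 1_{\rm(i)}\mathcal G(y)]\le(s/y)^m$. As $\mathcal G$ is nonincreasing,
\[
\sup_{y\ge t}y^{m-1}\mathcal G(y)\le t^{m-1}\mathcal G(t)+\int_t^\infty(m-1)y^{m-2}\mathcal G(y)\,dy .
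\]
The right side, multiplied by $\mathbf 1_{\rm(i)}$, has mean at most $ms^m/t=s^{m-1}/100$. So (i) holds and (iv) fails with probability at most $1/10$. The four failure probabilities add up to less than $1/2$.

\emph{Step 2: a balanced subharmonic function.} For a good pair put
\[
f_{\mathbf{uv}}=\frac{\beta\,\mathcal D}{(sm\Lambda)^m}.
\]
By (ii) and (iii), $\log|f_{\mathbf{uv}}(\lambda_0)|\ge-CmL$. When $d(u,v)<\infty$, let $F_{uv}$ be the product of $\beta A/\Lambda$ over the hops $A$ of a shortest chain from $u$ to $v$. That chain has at most $2d(u,v)$ hops, so $\log|F_{uv}(\lambda_0)|\ge-CmL\,d(u,v)$. All these functions are analytic on $|\lambda-1|\le5\Delta$, and they have modulus at most $1$ on the part of this disc where $\re\lambda\ge\lambda_0$.

Let $\pi$ be the law of $(X_0,X_\tau)$. Its two marginals are equal. Put
\[
\pi'(u,v)=\sum_a\PP(\text{good},\ u_a=u,\ v_a=v)\le3m\,\pi(u,v),
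\]
and define the subharmonic function
\[
U=\EE\big[\mathbf 1_{\rm good}\log|f_{\mathbf{uv}}|\big]+\sum_{u,v}(3m\pi-\pi')(u,v)\log|F_{uv}| .
\]
Lemma~\ref{lem:close} gives $U(\lambda_0)\ge-Cm^2L$.

Since $2m\eta<\Delta$, some circle $\Gamma$ about $\lambda_0$ with radius in $[2\Delta,3\Delta]$ has distance at least $\eta$ from $\sigma(M)$. At each point of $\Gamma$, Lemma~\ref{lem:potential} gives
\[
\log|F_{uv}|\le\kappa_u-\kappa_v,\qquad\log|f_{\mathbf{uv}}|\le\sum_a(\kappa_{u_a}-\kappa_{v_a}).
\]
Hence $U\le3m\sum\pi(u,v)(\kappa_u-\kappa_v)=0$ on $\Gamma$, and so $U\le0$ inside $\Gamma$.

\emph{Step 3: one bounded minor.} Apply Jensen's formula on $\Gamma$ to each term of $U$. It shows that
\[
\EE\big[\mathbf 1_{\rm good}\cdot\#\{\text{zeros of }f_{\mathbf{uv}}\text{ in }|\lambda-\lambda_0|\le\Delta\}\big]\le Cm^2L .
\]
The mean of $U$ over $|\lambda-\lambda_0|\le5r_2$ is at least $U(\lambda_0)$. As $U\le0$, its mean over the smaller disc $|\lambda-\lambda_0-4r_2|\le r_2$ is at least $25\,U(\lambda_0)$. On that smaller disc every term of $U$ is nonpositive.

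By Markov's inequality we can now fix a good pair for which $f=f_{\mathbf{uv}}$ has at most $N$ zeros in $|\lambda-\lambda_0|\le\Delta$, and has $\log|f|\ge-N$ somewhere in the smaller disc. Here $N=Cm^2L$, with a constant independent of $C_2$ and $C_3$.

On $|\lambda-\lambda_0|\le\Delta$, every minor of $\lambda I-M$ has modulus at most $3^n$, and the eigenvalues other than the $\mu_j$ are at distance at least $\eta$. So $\log|f|\le n\log(3/\eta)\le Ne^K$ there. Lemma~\ref{lem:cont}, in the variable $\zeta=(\lambda_0-\lambda)/r_2$, gives
\[
\log|f|\le Cm^2L\qquad\text{for }|\lambda-\lambda_0|\le2r_2 .
\]

\emph{Step 4: the contradiction.} The function $\Phi=\beta\mathcal D/(q\beta(\lambda_0))$ equals $f$ times a constant of modulus at most $e^{CmL}$. So $|\Phi|\le e^{K'}$ on $|\lambda-\lambda_0|\le2r_2$, where $K'=Cm^2L$. By (iii), $|\Phi(\lambda_0)|\ge1/2$.

We have $|\beta(\lambda)/\beta(\lambda_0)|\le(1+|\lambda-\lambda_0|/s)^{m-1}$. For $\re\lambda>1$ the Neumann series gives $|\mathcal D(\lambda)|\le q\,\mathcal G(\re\lambda-1)$. So by (iv),
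\begin{equation}\label{eq:decay}
|\Phi(\lambda)|\le\frac1{10}\Big(\frac{s+|\lambda-\lambda_0|}{\re\lambda-1}\Big)^{m-1}\qquad\text{when }\re\lambda\ge1+t .
\end{equation}
Choose $C_3$ so that $r_2\ge K'r_1$. Lemma~\ref{lem:pl}, with $\zeta=(\lambda_0-\lambda)/r_1$ and $p=m-1$, gives $|\Phi|\le e^{12}25^{m-1}$ on $|\lambda-\lambda_0|\le2r_1$.

A Taylor polynomial $P$ of $\Phi$ at $\lambda_0$, of degree $\ell\le Cm$, is therefore within $1/20$ of $\Phi$ on $|\lambda-\lambda_0|\le r_1$. By \eqref{eq:decay}, $|P|\le3/20$ on the real interval $[\lambda_0+t,\lambda_0+r_1]$. Chebyshev's bound for the growth of a polynomial outside an interval gives
\[
|\Phi(\lambda_0)|=|P(\lambda_0)|\le\frac3{20}\Big(\frac{\sqrt{r_1}+\sqrt t}{\sqrt{r_1}-\sqrt t}\Big)^{\ell}\le\frac3{10}
\]
when $C_2$ is large. This contradicts $|\Phi(\lambda_0)|\ge1/2$. Hence $\delta_m(\omega;B)\le5\Delta$.
\end{proof}

We can now put the two directions together.

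\begin{theorem}\label{thm:main}
Let $B$ be any nonnegative $n\times n$ matrix with row sums at most $1$, and let $h$ and $\phi_{k,m}$ be its defects. Let $0<\eta\le1/2$. With probability at least $1-\eta/n$, the damped matrix $\Bt$ satisfies both of the following.
\begin{enumerate}
\item[(a)] For every $\omega$ on the unit circle,
\[
\frac{h(\omega)}{120}\le\delta_1(\omega;\Bt)\le C\,(h(\omega)+\eta)\log n\,\log\frac n\eta .
\]
\item[(b)] For every $k\ge1$ and $1\le m\le n$,
\[
\frac{\phi_{k,m}^2}{C(k^2+m^3)}\le\delta_m(\theta_{1,k};\Bt)\le Cm^6(\phi_{k,m}+\eta)\log n\,\log\frac n\eta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Damping does not decrease the defects, so the lower bounds follow from Theorems~\ref{thm:one} and~\ref{thm:many} applied to $\Bt$.

The upper bounds are trivial when the defect is $1$. Otherwise, on the event of Lemma~\ref{lem:stable}, apply Theorem~\ref{thm:core} to $\Bt$ with data whose cost for $B$ is within $\eta$ of the infimum. Damping adds at most $2\eta$ to this cost. For (a) take $m=1$ and $\alpha=\pi/6$. For (b) take $\alpha=0$ and $x_v=\theta_{1,k}^{c(v)}$. The slip rate and the flow between parts are then each at most the mass of the bad edges.
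\end{proof}

\begin{remark}[A guarantee for angular clustering]
Damp the edges, compute the eigenpair nearest to $\theta_{1,k}$, and cut the planar embedding into $k$ equal sectors. By Theorems~\ref{thm:one} and~\ref{thm:main}, with probability at least $1-\eta/n$ the best rotation gives labels of defect at most
\[
Ck\sqrt{\phi_{k,1}+\eta}\;\log(n/\eta).
\]
Only $O(n)$ rotations need to be tried, and the flow in the proof of Theorem~\ref{thm:one} certifies the result. No other community in the graph affects this bound.
\end{remark}

\section{An example that needs a logarithm}\label{sec:log}

De Bruijn graphs are known to separate eigenvalues from expansion by a logarithm \cite{MS}. They do the same for cyclic structure, even after damping. The labels below come from the minimizer construction of \cite{SWA}.

\begin{example}
Let $n=2^\ell$ with $\ell$ even. The vertices are the binary words of length $\ell$, and a step deletes the first bit and appends a uniform bit. Order the words of length $\ell/2$ at random. Label a vertex by the position of its least subword of that length, counted from the right and reduced modulo $3$.

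A stationary edge is a uniform word of length $\ell+1$, which has $\ell/2+2$ such subwords. The edge is forward if these are distinct and the least is neither the first nor the last. Two given subwords agree with probability $2^{-\ell/2}$. So for some order the bad mass is $O(1/\ell)$, and $h(\theta_{1,3})\le\phi_{3,1}\le C/\log n$.

On the other hand, every entry of $B^\ell$ equals $1/n$, so
\[
(\lambda I-B)^{-1}=\sum_{j<\ell}\lambda^{-j-1}B^j+\lambda^{-\ell}(\lambda-1)^{-1}B^\ell .
\]
For $|\lambda-\theta_{1,3}|\le1/2$ this matrix has $\infty$-norm at most $3n$, while $\|\Bt-B\|_\infty\le\eta$. If $\eta<1/(3n)$, then $\delta_1(\theta_{1,3};\Bt)>1/2$ for every damping. The logarithmic factors in Theorem~\ref{thm:main} therefore cannot be replaced by $o(\log n)$.
\end{example}

\section{Conclusions and Further Work}\label{sec:conc}

After a slight damping, the distance from each point of the unit circle to the spectrum of a digraph is determined, up to logarithms and the size of the damping, by how well a recurrent walk can keep time. Near a root of unity, the number of eigenvalues reflects the number of cyclic regions. This gives a general form of the correspondence proposed in \cite{KS}. Example~\ref{ex:streak} shows that it fails for exact spectra, and Example~\ref{ex:path} shows that it differs from the correspondence for Hermitian matrices.

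Several questions remain open. For inverse-polynomial $\eta$, the best factor in Theorem~\ref{thm:main}(a) lies between $\log n$ and $\log^2n$. We do not know whether the square in part (b) is necessary, and we have not optimized the powers of $m$. Finally, the bounds are informative only close to the unit circle. Eigenvalues well inside it, such as those found for the Enron network in \cite{KS}, will need a different analysis.

\end{document}
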